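# A Sharp Bias Threshold for Saddle Avoidance in Adaptive Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic gradient methods are known to approach critical points when the bias of their gradient estimator vanishes. We determine how fast the bias must vanish for strict saddles and local maxima to be avoided. For steps $\gamma_n\propto n^{-a}$, $0<a<1$, the critical size of the bias is $s_n=\sqrt{(1-a)\gamma_n\log n}$. At a nondegenerate saddle with one unstable direction, of curvature $-\lambda$ and noise variance $\sigma^2$, SGD escapes almost surely under every bias of size $cs_n$ with $c<\sigma\sqrt\lambda$. It can be trapped for every $c>\sigma\sqrt\lambda$. We obtain the corresponding exact threshold for Adagrad with steps of order $n^{-1/2}$. Below the threshold, we bound non-asymptotically the time that Adagrad and AMSGRAD spend near saddles, which need not be isolated. Finally, we exhibit an Importance Weighted Autoencoder (IWAE) with an exact transition at a constant times $n^{1/4}/\sqrt{\log n}$ samples per iteration. With fewer samples, it converges with positive probability to a global *minimizer* of the likelihood.

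## 1 Introduction

Many learning problems require minimizing a smooth non-convex function $V:\mathbb R^d\to\mathbb R$ whose gradient is only available through simulation. The parameters are then updated by
$$
\theta_{n+1}=\theta_n-\gamma_{n+1}A_nH_{n+1},
$$
where $A_n$ is a preconditioner and $H_{n+1}$ estimates $\nabla V(\theta_n)$. Importance sampling and particle methods give biased estimates, and reducing the bias costs samples.

Surendran, Fermanian, Godichon-Baggioni and Le Corff [1] studied this recursion with a time-dependent bias. For Adagrad [3] and AMSGRAD [4], with $\gamma_n\propto n^{-1/2}$ and a bias of order $n^{-\alpha}$, they bound the expected squared gradient at a random iterate by $\mathcal O(\log n/\sqrt n+n^{-2\alpha})$. They leave open the analysis of the Monte Carlo effort needed at each iteration.

This bound suggests that every $\alpha>0$ is acceptable, and that the effort only affects speed. However, the gradient is also small at saddles and maxima. Unbiased algorithms leave such points because of their noise, but the effect of the noise vanishes with the step size and may be overcome by the bias. The Monte Carlo effort can therefore decide which points the algorithm converges to. We locate this transition.

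- For Adagrad and AMSGRAD, we bound the fraction of iterations spent near saddles when the bias is below an explicit threshold. Under nondegenerate noise and a bias $\mathcal O(n^{-1/4})$, a random iterate has curvature below any fixed negative level with probability at most $n^{-1/4+o(1)}$. The iterates need not converge or remain bounded.
- For Stochastic Approximation (SA) with a general mean field, we prove almost sure avoidance of unstable equilibria under a remainder of size $cs_n$, for all $c$ below an explicit constant.
- We prove a converse. The scale $s_n$ is optimal at every nondegenerate saddle. The constant is optimal at those of index one and, for SGD, at every index when the noise covariance commutes with the Hessian.
- We show that the IWAE estimator [2] can realize the worst-case bias. For IWAE models with three bounded derivatives and bounded weights, in contrast, the number of samples may grow arbitrarily slowly.

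**Organization of the paper.** Section 2 reviews earlier work, and Section 3 gives the algorithms and assumptions. Section 4 states the avoidance and trapping theorems, which Section 5 applies to IWAE. The appendices contain the proofs.

## 2 Setting and Related Works

**Biased Stochastic Approximation.** Given a filtration $(\mathcal F_n)$, we write
$$
H_{n+1}=\nabla V(\theta_n)+e_n+\xi_{n+1},\qquad \Gamma_n=\mathbb E[\xi_{n+1}\xi_{n+1}^\top\mid\mathcal F_n],
$$
where the bias $e_n$ is $\mathcal F_n$-measurable and $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$. The effect of $e_n$ on stationarity is studied asymptotically in [5] and in finite time in [1, 6]. Lower bounds appear in [7].

**Avoidance of Traps.** A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, and its *index* is the number of such eigenvalues. Non-convergence to these points goes back to Pemantle [8] and Brandière and Duflo [9]; see also [10, 11, 13]. Adaptive methods are treated in [14, 15]. Recent works relax the requirements on excitation, smoothness or step sizes [16, 17].

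The closest results are those of Raimond and Tarrès [12]. They assume $\sum\gamma_n^2<\infty$ and allow a remainder with $\sum\|e_n\|^2<\infty$ [12, Theorem 2.2.4]. For a uniformly repelling drift, they allow an additional term $\mathcal O(\gamma_n^\nu)$ with $\nu>1/2$ [12, Proposition 2.2.2]. These sufficient conditions cover neither the steps $n^{-1/2}$ nor a bias of order $\sqrt{\gamma_n}$, and they come without a converse. They do allow unbounded noise, which we do not.

**Escape with Inexact Gradients.** Finite-time escape with horizon-dependent tuning is analyzed in [18] for SGD and in [19] for adaptive methods. The idea that a small gradient error can turn a saddle into a false minimum appears in [20]. Both [20] and [21] counter such errors by adding perturbations to the algorithm. We study the algorithms without added perturbations.

**Tools.** The scale $s_n$ is that of the law of the iterated logarithm at a stable equilibrium [22]. Comparing a barrier height with the logarithm of the available time is the principle behind Hajek's theorem on annealing [23]. We also use the Lyapunov–Perron method and a martingale lower bound of the kind proved by Freedman [24].

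## 3 Adaptive Stochastic Approximation

### 3.1 Framework

Let $\gamma_n=C_\gamma n^{-a}$ with $0<a<1$, and let $\rho\in[0,1)$. From a deterministic $\theta_0$ and $m_{-1}=0$, set
$$
m_n=\rho m_{n-1}+(1-\rho)H_{n+1},\qquad \theta_{n+1}=\theta_n-\gamma_{n+1}A_nm_n. \tag{1}
$$
The symmetric matrix $A_n$ is $\mathcal F_{n+1}$-measurable, so it may depend on the current sample. SGD is the case $\rho=0$, $A_n=I$. Adagrad, normalized as in [1], is the case $\rho=0$ with
$$
A_n=\big(\delta I+\operatorname{Diag}\bar H_n\big)^{-1/2},\qquad \bar H_n=\frac1{n+1}\sum_{k=0}^nH_{k+1}H_{k+1}^\top,\qquad\delta>0 .
$$
AMSGRAD allows $\rho>0$ and replaces $\operatorname{Diag}\bar H_n$ by the coordinatewise running maximum of an exponential moving average of squared gradients.

### 3.2 Assumptions

**H1** The function $V$ is $C^2$ and bounded below. Its gradient and Hessian are bounded, and its Hessian is Lipschitz.

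**H2** There is $M$ such that $\|H_{n+1}\|\le M$. Moreover, $\Gamma_n\succeq\Sigma(\theta_n)-\varepsilon_nI$, where $\varepsilon_n\to0$ is deterministic and $\Sigma$ is a bounded, uniformly continuous map into the positive semidefinite matrices.

The bound on $H_{n+1}$ is the one used in [1] for Adagrad and AMSGRAD. The matrix $\Sigma$ may be singular.

**H3** There are constants $0<\beta_-\le\beta_+$ and $C_A$ such that $\beta_-I\preceq A_n\preceq\beta_+I$ for all $n\geq 0$, and $\sum_{k=n}^{2n}\|A_k-A_{k-1}\|\le C_A$ for all $n\ge1$.

Under H2, Adagrad satisfies H3 because $\|A_k-A_{k-1}\|=\mathcal O(1/k)$. So does AMSGRAD, because its diagonal entries are monotone and bounded. RMSProp and Adam with a fixed second-moment parameter do not satisfy H3 in general.

### 3.3 The critical scale

Define
$$
\ell_n=(1-a)\log n,\qquad s_n=\sqrt{\gamma_n\ell_n},
$$
$$
\kappa(\theta,A)^2=\max\big\{\lambda\,v^\top\Sigma(\theta)v\;:\;\|v\|=1,\ \lambda>0,\ A\nabla^2V(\theta)v=-\lambda v\big\},
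$$
with $\kappa=0$ if $\nabla^2V(\theta)\succeq0$.

The following heuristic motivates these definitions and is not used in the proofs. On the time scale $\sum_k\gamma_k$, and under an inward bias of size $b$, the coordinate $y=\langle v,\nabla V\rangle$ behaves like
$$
\mathrm dy=\lambda\,(y-b\operatorname{sign}y)\,\mathrm dt+\lambda\sqrt{\gamma_n\,v^\top\Sigma v}\;\mathrm dB_t .
$$
It leaves $[-b,b]$ at a rate of about $\exp(-b^2/(\kappa^2\gamma_n))$. For $b=cs_n$, this rate is $n^{-(1-a)c^2/\kappa^2}$, while the available time is of order $n^{1-a}$. The two balance at $c=\kappa$.

## 4 Convergence Results

### 4.1 Avoidance for adaptive algorithms

Throughout, $R$ is uniform on $\{1,\dots,n\}$ and independent of the algorithm.

**Theorem 4.1.** *Assume H1–H3 and $a=1/2$. Suppose that $\|e_n\|\le cs_n$ beyond some deterministic index. Let $\kappa_0>c$ and $q=c^2/\kappa_0^2$. Then, for every $\varepsilon>0$,*
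$$
\mathbb P\big(\kappa(\theta_R,A_{R-1})\ge\kappa_0\big)=\mathcal O\Big(n^{-\min\{1/4,\,(1-q)/3\}+\varepsilon}\Big).
$$
*Moreover, the set $\{n:\kappa(\theta_n,A_{n-1})\ge\kappa_0\}$ almost surely has density zero.*

No condition is placed on the set of critical points, which may be degenerate or unbounded.

**Corollary 4.2.** *Assume H1–H3 with $a=1/2$ and $\Sigma\succeq\sigma^2I$, $\sigma>0$. Suppose that $\|e_n\|$ is bounded by a deterministic sequence which is $o(n^{-1/4}\sqrt{\log n})$. Then, for all $\lambda,\varepsilon>0$,*
$$
\mathbb P\big(\lambda_{\min}(\nabla^2V(\theta_R))\le-\lambda\big)=\mathcal O\big(n^{-1/4+\varepsilon}\big).
$$

In particular, the bias $\mathcal O(n^{-1/4})$, which recovers the unbiased first-order rate in [1], also gives second-order stationarity.

### 4.2 Avoidance for general mean fields

Consider now the adapted recursion
$$
\theta_{n+1}=\theta_n-\gamma_{n+1}\big(h(\theta_n)+e_n+\xi_{n+1}\big), \tag{2}
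$$
where $(\xi_n)$ is a uniformly bounded martingale difference sequence. Suppose that $h(\theta^*)=0$ and that $h$ is $C^1$ near $\theta^*$. Put $B=-Dh(\theta^*)$. Let $\mathsf E$ be the invariant subspace of $B^\top$ associated with the eigenvalues of positive real part, and assume $\mathsf E\ne\{0\}$. For a positive semidefinite matrix $\Sigma$, define
$$
\kappa_h=\sup_{p\in\mathsf E\setminus\{0\}}\frac{\big(2\int_0^\infty p(\tau)^\top\Sigma\,p(\tau)\,\mathrm d\tau\big)^{1/2}}{\int_0^\infty\|p(\tau)\|\,\mathrm d\tau},\qquad p(\tau)=e^{-B^\top\tau}p .
$$

**Theorem 4.3.** *Let $0<a<1$. With probability one, the following three properties do not hold together:*
$$
\theta_n\to\theta^*,\qquad \liminf_n\lambda_{\min}(\Gamma_n-\Sigma)\ge0,\qquad \limsup_n\|e_n\|/s_n<\kappa_h .
$$

We have $\kappa_h>0$ as soon as $\Sigma$ does not vanish on $\mathsf E$. If $h=\nabla V$ and $\Sigma=\Sigma(\theta^*)$, taking $p$ to be an eigenvector shows that $\kappa_h\ge\kappa(\theta^*,I)$.

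### 4.3 Trapping above the threshold

Let $\theta^*$ be a strict saddle with invertible Hessian, and write $\Sigma_*=\Sigma(\theta^*)$. Put $A=I$ for SGD and $A=(\delta I+\operatorname{Diag}\Sigma_*)^{-1/2}$ for Adagrad.

Let the columns of $W$ be a basis of the unstable subspace of $-A\nabla^2V(\theta^*)$ made of eigenvectors, scaled so that $W^\top W\succeq I$. Let $\Lambda$ be the diagonal matrix of their positive eigenvalues. Define
$$
\bar\kappa^2=\lambda_{\max}\big(\Lambda^{1/2}W^\top\Sigma_*W\Lambda^{1/2}\big),\qquad
y(\theta)=W^\top\nabla^2V(\theta^*)(\theta-\theta^*),\qquad
u(\theta)=-\frac{W\Lambda y(\theta)}{\|W\Lambda y(\theta)\|},
$$
with $u=0$ when $y=0$.

**Theorem 4.4.** *Consider SGD or Adagrad with $0<a<1$. Assume H1, H2 and $\|\Gamma_n-\Sigma(\theta_n)\|\le\varepsilon_n$. Let $c>\bar\kappa$. Suppose that, for $n\ge n_0$ and $\theta_n$ in a fixed neighborhood of $\theta^*$,*
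$$
e_n=b_nu(\theta_n),\qquad cs_n\le b_n\le\bar b_n,
$$
*where $\bar b_n\to0$ is deterministic. If $\theta^*$ is not a local maximum, suppose also that $\bar b_n=\mathcal O(s_n)$.*

*Then there is $\eta_0>0$, independent of $n_0$, such that*
$$
\mathbb P(\theta_n\to\theta^*\mid\mathcal F_{n_0})\ge1-o(1)\qquad(n_0\to\infty)
$$
*on the event where $\|\theta_{n_0}-\theta^*\|\le\eta_0s_{n_0}$ and, for Adagrad, $\|\operatorname{Diag}(\bar H_{n_0-1}-\Sigma_*)\|\le\eta_0$. The $o(1)$ term is deterministic and does not depend on the updates before $n_0$.*

Together, these theorems identify the threshold. Call a gradient estimator *$c$-admissible* if it is uniformly bounded and satisfies, beyond a deterministic index, $\|e_n\|\le cs_n$ and $\|\Gamma_n-\Sigma(\theta_n)\|\le\varepsilon_n$.

**Corollary 4.5.** *Assume H1, let $\Sigma$ and $\varepsilon_n$ be as in H2, and let $\theta^*$ and $A$ be as above. Consider either of the following cases.*

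1. *SGD with $0<a<1$, where $\theta^*$ has index one or $\Sigma_*$ commutes with $\nabla^2V(\theta^*)$.*
2. *Adagrad with $a=1/2$, where $\theta^*$ has index one.*

*If $c<\kappa(\theta^*,A)$, then $\mathbb P(\theta_n\to\theta^*)=0$ for every $c$-admissible estimator and every $\theta_0$. If $c>\kappa(\theta^*,A)$, the supremum of this probability over $c$-admissible estimators and initial points equals one.*

For SGD at a general nondegenerate saddle of index $j$, take $W$ orthonormal and bound $\bar\kappa^2$ by a trace. The critical constant then lies between $\kappa(\theta^*,I)$ and $\sqrt j\,\kappa(\theta^*,I)$.

First-order bounds do not detect this transition. For $a=1/2$, inequality (4) below gives $\mathbb E\|\nabla V(\theta_R)\|^2=\mathcal O(\log^2n/\sqrt n)$ for every value of $c$.

The results also give a rule for tuning SGD under nondegenerate noise. With a bias $\mathcal O(n^{-\alpha})$, avoidance is guaranteed exactly when $a\le2\alpha$. For $\alpha<1/4$, the choices $a=2\alpha$ and $a=1/2$ have the same first-order bound $\mathcal O(n^{-2\alpha})$ [1, Section 4.2], but only the first excludes strict saddles.

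## 5 Application to IWAE

Let $p_\theta(x,z)$ be a latent variable model and $V(\theta)=-\mathbb E\log p_\theta(X)$. At iteration $n$, IWAE draws a fresh observation $X$ and $k_n$ independent samples $Z_i$ from a proposal $q(\cdot\mid X)$, which we keep fixed. It uses
$$
H_{n+1}=-\frac{\sum_iw_i\nabla_\theta\log p_{\theta_n}(X,Z_i)}{\sum_iw_i},\qquad w_i=\frac{p_{\theta_n}(X,Z_i)}{q(Z_i\mid X)} .
$$
The bias is $\mathcal O(1/k_n)$ when the score and the relative variance of the weights are uniformly bounded [1, Theorem B.1]. The bias condition of Corollary 4.2 then holds for any deterministic schedule with $k_n\gg n^{1/4}/\sqrt{\log n}$. We show that this order cannot be lowered.

### 5.1 An exact threshold for the number of samples

Let $\theta\in\mathbb R$, $x\in[-\pi,\pi)$ and $z\in\{-1,1\}$. Take $q$ uniform and
$$
p_\theta(x,z)\propto e^{\cos(x-\theta)}\,\frac{1+z\psi(\theta)}2,\qquad \psi(\theta)=\tfrac14\sqrt{1+\min\{|\theta|,1\}} .
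$$
As is usual for ReLU units, we set $\psi'=0$ at the kinks. The score is bounded, and the weights are bounded above and below.

Draw the data from the model with $\theta=\pi$. Then $V(\theta)=\mathcal I\cos\theta+\text{const}$, where
$$
\mathcal I=\frac{\int\cos x\;e^{\cos x}\,\mathrm dx}{\int e^{\cos x}\,\mathrm dx}\approx0.446 .
$$
Thus $V$ is analytic, and $\theta=0$ is a global minimizer of the expected log-likelihood.

**Theorem 5.1.** *Train this model by Adagrad with $\gamma_n=C_\gamma n^{-1/2}$ and a deterministic schedule $k_n\to\infty$. Let*
$$
k_n^*=\frac{(\delta+\mathcal I)^{1/4}}{32\,\mathcal I}\sqrt{\frac2{C_\gamma}}\;\frac{n^{1/4}}{\sqrt{\log n}} .
$$
*For every initial point $\theta_0$:*

1. *if $\liminf k_n/k_n^*>1$, then $\mathbb P(\theta_n\to0)=0$;*
2. *if $\limsup k_n/k_n^*<1$, then $\mathbb P(\theta_n\to0)>0$.*

The experiments in [1] use $k_n=n^\alpha$ with $\alpha\in\{1/8,1/4,1/2\}$. In this model, the first schedule can converge to the worst parameter $\theta=0$, and the other two cannot.

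### 5.2 Smooth models

The trap above comes from the kink in $\psi$. With enough smoothness, the bias only displaces saddles.

**Proposition 5.2.** *Suppose that $\theta\mapsto\log p_\theta(x,z)$ is $C^3$, with derivatives of orders one to three bounded uniformly in $(\theta,x,z)$. Suppose that $p_\theta(z\mid x)/q(z\mid x)$ lies in a fixed interval $[w_-,w_+]\subset(0,\infty)$, and that $V$ is finite and bounded below. Assume H2 with $\Sigma=\sigma^2I$, $\sigma>0$, as well as H3 and $a=1/2$.*

*Then the conclusion of Corollary 4.2 holds for every deterministic nondecreasing schedule with $k_n\to\infty$ and $k_n=\mathcal O(n^{1/4})$.*

## 6 Discussion

A vanishing bias is enough for stationarity, but guaranteed avoidance of saddles requires a bias below a multiple of $\sqrt{\gamma_n\log n}$. For IWAE with steps of order $n^{-1/2}$, this sets the worst-case effort at order $n^{1/4}/\sqrt{\log n}$ samples per iteration.

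Several cases remain open: the boundary $c=\kappa$, the exact constant at higher index when the matrices do not commute, and steps of order $1/n$. We do not claim that the exponent in Theorem 4.1 is optimal.

## A Convergence Proofs

The letter $C$ denotes a deterministic constant which may change from line to line. Note that $s_n$ is eventually decreasing.

### A.1 Preliminary lemmas

Given a starting index $n$, put $\tau_j=\gamma_{n+1}+\dots+\gamma_j$, with $\tau_n=0$, and
$$
\Xi_n(\tau)=\sum_{k=n}^{j-1}\gamma_{k+1}\xi_{k+1}\qquad\text{for }\tau\in[\tau_j,\tau_{j+1}).
$$

**Lemma A.1.** *If $(\xi_n)$ is uniformly bounded, there is $C_\Xi$ such that the event*
$$
E_n=\{\|\Xi_n(\tau)\|\le C_\Xi s_n(1+\tau)\text{ for all }\tau\ge0\}
$$
*satisfies $\mathbb P(E_n^c)\le n^{-3}$ for large $n$.*

*Proof.* For an integer $i\ge1$, the squared steps up to time $i$ sum to at most $i\gamma_n$. Azuma's maximal inequality, applied to each coordinate, gives
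$$
\mathbb P\Big(\sup_{\tau\le i}\|\Xi_n(\tau)\|>C_\Xi s_ni\Big)\le2d\exp(-C_\Xi^2\ell_ni/C).
$$
Sum over $i$ and take $C_\Xi$ large. ∎

**Lemma A.2.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $X=\sum_i\Delta_i$ be a finite sum of martingale differences with predictable variation $\langle X\rangle$. Let $x,w>0$ satisfy $w\le\eta x$, and suppose that $|\Delta_i|\le\eta w^2/x$ and $\langle X\rangle\le\eta^2x^2$ almost surely. Then*
$$
\mathbb P\big(X\ge x\ \text{ or }\ \langle X\rangle<w^2\big)\ge\exp\Big(-(1+\varepsilon)\frac{x^2}{2w^2}\Big).
$$

*Proof.* Write $\mathbb E_{i-1}$ for the conditional expectations, $v_i=\mathbb E_{i-1}\Delta_i^2$, and $X_i,\langle X\rangle_i$ for the partial sums. Let $\varrho$ be the first index with $\langle X\rangle_i\ge w^2$, or the final index if there is none. Then $\langle X\rangle_\varrho\le(1+\eta^4)w^2$.

Fix $\varepsilon'\in(0,1)$, let $t=(1+\varepsilon')x/w^2$, and define
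$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\prod_{i\le\varrho}\frac{e^{t\Delta_i}}{\mathbb E_{i-1}e^{t\Delta_i}} .
$$
Since $|t\Delta_i|\le2\eta$, we have $\log\mathbb E_{i-1}e^{t\Delta_i}=(1+\mathcal O(\eta))t^2v_i/2$. Under $\mathbb Q$, the conditional mean of $\Delta_i$ is $(1+\mathcal O(\eta))tv_i$ for $i\le\varrho$ and zero afterwards, and its conditional variance is at most $2v_i$.

For small $\eta$, Chebyshev's inequality therefore gives $\mathbb Q$-probability at least $1/2$ to the event
$$
|X_\varrho-t\langle X\rangle_\varrho|\le\varepsilon'x/2,\qquad|X-X_\varrho|\le\varepsilon'x/2 .
$$
On this event, $\langle X\rangle\ge w^2$ implies $X\ge x$. On the same event,
$$
\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\le(1+\mathcal O(\eta))\frac{t^2w^2}2+\frac{t\varepsilon'x}2=(1+\mathcal O(\varepsilon'+\eta))\frac{x^2}{2w^2}.
$$
Choose $\varepsilon'$ small, then $\eta$ small. The factor $1/2$ is absorbed because $x/w\ge1/\eta$. ∎

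We apply this lemma conditionally on $\mathcal F_n$, with $|\Delta_i|\le C\gamma_n$, $\langle X\rangle\le C\gamma_n$, $x=c_1s_n$ and $w^2=\kappa_1^2\gamma_n/2$, for fixed $c_1,\kappa_1>0$. It gives
$$
\mathbb P\big(X\ge c_1s_n\ \text{ or }\ \langle X\rangle<\kappa_1^2\gamma_n/2\;\big|\;\mathcal F_n\big)\ge\exp\big(-(c_1^2/\kappa_1^2+o(1))\,\ell_n\big), \tag{MD}
$$
with a deterministic $o(1)$.

**Lemma A.3.** *Let $P$ be a projection commuting with a matrix $B$, and let $Q=I-P$. Suppose that, for some $\mu,\nu,C_0>0$ and all $\tau\ge0$,*
$$
\|e^{-B\tau}P\|\le C_0e^{-(\mu+\nu)\tau},\qquad\|e^{B\tau}Q\|\le C_0e^{(\mu-\nu)\tau}.
$$
*Write $|f|_T=\sup_{\tau\le T}e^{-\mu\tau}\|f(\tau)\|$. Let $D,G,Z$ be bounded measurable functions on $[0,T]$ with*
$$
D(\tau)=D(0)+\int_0^\tau(BD+G)+Z(\tau),\qquad QD(0)=0,\qquad\|G\|\le\frac{\nu}{4C_0}\|D\| .
$$
*Then $|D|_T\le C_1\big(|Z|_T+e^{-\mu T}\|PD(T)\|\big)$, where $C_1$ depends only on $C_0$, $\nu$ and a bound on $\|B\|$.*

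*Proof.* The function $Y=D-Z$ solves $Y'=BY+F$, where $F=BZ+G$ and $QY(0)=0$. Hence
$$
Y(\tau)=\int_0^\tau e^{B(\tau-t)}QF(t)\,\mathrm dt-\int_\tau^Te^{-B(t-\tau)}PF(t)\,\mathrm dt+e^{-B(T-\tau)}PY(T).
$$
This gives $|Y|_T\le(2C_0/\nu)|F|_T+C_0e^{-\mu T}\|PY(T)\|$. The contribution of $G$ is at most $|D|_T/2$ and can be absorbed in $|D|_T\le|Y|_T+|Z|_T$. ∎

### A.2 Proof of Theorem 4.1

We show that near a saddle, a moderate deviation of the noise forces either a large gradient or a change in the preconditioner. Both are rare, which bounds the time spent near saddles.

Write $g_k=\nabla V(\theta_k)$ and $\kappa_k=\kappa(\theta_k,A_{k-1})$. Let $N$ be a large power of two. All $o(\cdot)$ terms are deterministic and refer to $N\to\infty$.

**Step 1: momentum and descent.** We have $\|m_k\|\le M$ and $m_k=H_{k+1}-\frac\rho{1-\rho}(m_k-m_{k-1})$. Summation by parts and H3 give, for $N\le n\le j\le4N$,
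$$
\theta_j=\theta_n-\sum_{k=n}^{j-1}\gamma_{k+1}A_{k-1}H_{k+1}+\mathcal O(\gamma_N). \tag{3}
$$
Let $\tilde\theta_j=\theta_N-\sum_{k=N}^{j-1}\gamma_{k+1}A_{k-1}H_{k+1}$, so that $\tilde\theta_j=\theta_j+\mathcal O(\gamma_N)$. Since $A_{k-1}$ is $\mathcal F_k$-measurable, smoothness and Young's inequality yield
$$
\mathbb E[V(\tilde\theta_{k+1})\mid\mathcal F_k]\le V(\tilde\theta_k)-\frac{\beta_-}2\gamma_{k+1}\|g_k\|^2+\frac{\beta_+}2\gamma_{k+1}\|e_k\|^2+C\gamma_N^2 .
$$
Summing, we obtain for $j\le4N$
$$
\mathbb EV(\theta_j)+\frac{\beta_-}2\sum_{k=N}^{j-1}\gamma_{k+1}\mathbb E\|g_k\|^2\le\mathbb EV(\theta_N)+C\log N .
$$
Induction over powers of two gives $\mathbb EV(\theta_N)\le C\log^2N$. As $V$ is bounded below,
$$
\sum_{k=N}^{4N-1}\gamma_{k+1}\mathbb E\|g_k\|^2\le C\log^2N. \tag{4}
$$

**Step 2: good indices.** Fix $c<c_1<\kappa_1<\kappa_0$ and set
$$
\omega=\min\Big\{\frac18,\frac{1-q}6\Big\},\qquad K=\frac{N^\omega}{\log N},\qquad\eta=\frac1{K\log N},\qquad N'=\lceil\sqrt N\log^2N\rceil .
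$$
Then $K\to\infty$, $K^2s_N\to0$ and $\eta K\to0$. Call $n\in[N,2N)$ *good* if $\kappa_n\ge\kappa_0$ and $\|g_n\|\le Ks_n$. This event belongs to $\mathcal F_n$.

For a good $n$, write $s=s_n$, $A=A_{n-1}$ and $B=-A\nabla^2V(\theta_n)$. Choose an $\mathcal F_n$-measurable pair $(v,\lambda)$ with
$$
\|v\|=1,\qquad Bv=\lambda v,\qquad\lambda\,v^\top\Sigma(\theta_n)v\ge\kappa_0^2,\qquad\langle v,g_n\rangle\ge0 .
$$
Then $\lambda_0\le\lambda\le C$, where $\lambda_0=\kappa_0^2/\sup\|\Sigma\|$. The vector $p=A^{-1}v$ satisfies $B^\top p=\lambda p$.

The matrix $A^{-1/2}BA^{1/2}$ is symmetric. Divide $(\lambda_0/8,\lambda_0/4)$ into $d+1$ equal open intervals. One of them, say $(\mu-\nu,\mu+\nu)$, contains no eigenvalue of $B$. The spectral projection $P$ onto the eigenvalues above $\mu$ satisfies the hypotheses of Lemma A.3 with $C_0=\sqrt{\beta_+/\beta_-}$. Note that $\lambda-2\mu\ge\lambda_0/2$.

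Finally, define
$$
X=\sum_{k=n}^{n+N'-1}\lambda\gamma_{k+1}e^{-\lambda\tau_{k+1}}\langle v,\xi_{k+1}\rangle=\int_0^\infty\lambda^2e^{-\lambda\tau}\big\langle v,\Xi_n(\tau\wedge\tau_{n+N'})\big\rangle\,\mathrm d\tau .
$$
Its increments and its predictable variation are $\mathcal O(\gamma_n)$.

**Step 3: a pathwise constraint.** We claim that there is a constant $r>0$ with the following property. If $N$ is large, $n$ is good, and
$$
E_n\text{ holds},\qquad\sum_{k=n}^{n+N'}\|A_k-A_{k-1}\|\le\eta,\qquad\max_{n\le k\le n+N'}\|g_k\|\le r, \tag{5}
$$
then $X<c_1s$ and $\langle X\rangle\ge\kappa_1^2\gamma_n/2$.

Define $T$ by $Kse^{\mu T}=r$. Then $T\to\infty$ and $T\le C\log N<\tau_{n+N'}$. For $\tau\in[\tau_j,\tau_{j+1})\cap[0,T]$, put
$$
D(\tau)=\theta_j-\theta_n,\qquad G(\tau)=-A_{j-1}(g_j-g_n)-BD(\tau),\qquad S(\tau)=\sum_{k=n}^{j-1}\gamma_{k+1}(g_n+e_k+\xi_{k+1}).
$$
By H1 and (5),
$$
\|G\|\le C(\eta+\|D\|)\|D\|,\qquad\|S(\tau)\|\le CKs(1+\tau). \tag{6}
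$$
Let $Z(\tau)=D(\tau)-\int_0^\tau(BD+G)$. By (3),
$$
Z(\tau)=-\sum_{k=n}^{j-1}\gamma_{k+1}A_{k-1}(g_n+e_k+\xi_{k+1})+\mathcal O(\gamma_N).
$$
By summation by parts, replacing $A_{k-1}$ with $A$ costs at most $2\eta\sup_{t\le\tau}\|S(t)\|$. Hence
$$
Z(\tau)=-AS(\tau)+o(s)(1+\tau),\qquad|Z|_T\le CKs. \tag{7}
$$

We next bound $D$. Fix a small $\eta_1\le\nu/(4C_0)$. By (6), there is $r_1>0$ such that, for large $N$, $\|G\|\le\eta_1\|D\|$ whenever $\|D\|\le r_1$.

Suppose that $\|D\|\le r_1$ on $[0,T']$, where $T'\le T$. The inverse of $B$ on the range of $P$ is bounded, so the definition of $G$ and (5) give
$$
\|PD(T')\|\le C\|BD(T')\|\le C\big(r+\eta_1\|D(T')\|\big).
$$
For $\eta_1$ small enough, Lemma A.3 yields $|D|_{T'}\le C_2(Ks+re^{-\mu T'})$, with $C_2$ independent of $r$. In particular, $\|D(T')\|\le2C_2r$.

Choose $r=r_1/(4C_2)$. Since $D(0)=0$ and the jumps of $D$ are $\mathcal O(\gamma_N)$, induction over the jump times shows that we may take $T'=T$. Therefore
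$$
\|D(\tau)\|\le CKse^{\mu\tau},\qquad0\le\tau\le T. \tag{8}
$$

Put $Y=D-Z$. Then $Y(0)=0$, and the derivative of $e^{-\lambda\tau}\langle p,Y\rangle$ is $e^{-\lambda\tau}\langle p,\lambda Z+G\rangle$. By (6)–(8) and the definition of $T$,
$$
\int_0^T\lambda e^{-\lambda\tau}\langle p,Z\rangle\,\mathrm d\tau=e^{-\lambda T}\langle p,Y(T)\rangle-\int_0^Te^{-\lambda\tau}\langle p,G\rangle\,\mathrm d\tau=\mathcal O(K^2s^2+\eta Ks)=o(s).
$$
Since $Ap=v$, (7) gives $\int_0^T\lambda^2e^{-\lambda\tau}\langle v,S\rangle\,\mathrm d\tau=o(s)$.

Our choice of sign implies $\langle v,S(\tau)\rangle\ge\langle v,\Xi_n(\tau)\rangle-cs\tau$. On $E_n$, the times $\tau>T$ contribute $o(s)$ to $X$. Consequently,
$$
X\le cs\int_0^\infty\lambda^2\tau e^{-\lambda\tau}\,\mathrm d\tau+o(s)=(c+o(1))s<c_1s .
$$

By (8), $D=o(1)$ on $[0,T/2]$. Also, $\gamma_k/\gamma_n\to1$ uniformly for $n\le k\le n+N'$. Thus H2 and a Riemann sum give
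$$
\langle X\rangle\ge\Big(\tfrac12\lambda\,v^\top\Sigma(\theta_n)v-o(1)\Big)\gamma_n\ge\kappa_1^2\gamma_n/2 .
$$
This proves the claim.

**Step 4: counting.** Let $q_1=c_1^2/\kappa_1^2$. The claim and (MD) imply
$$
N^{-q_1/2-o(1)}\,\mathbb P(n\text{ is good})\le\mathbb P\big(n\text{ is good and (5) fails}\big).
$$
We sum over $n\in[N,2N)$ and treat the three conditions in (5) separately.

- Failures of $E_n$ contribute at most $N^{-2}$.
- By H3, the second condition fails for at most $CN'/\eta$ indices.
- We have $\|g_{k+1}-g_k\|\le C\gamma_N$. If the third condition fails, $\sum_{k=n}^{n+2N'}\gamma_{k+1}\|g_k\|^2$ is therefore bounded below by a positive constant. By (4), the expected number of such $n$ is at most $CN'\log^2N$.

The expected fraction of good indices is thus at most $N^{\omega-(1-q_1)/2+o(1)}$. By (4) and Markov's inequality, the expected fraction of indices with $\|g_n\|>Ks_n$ is at most $C\log N/K^2$.

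Now $\omega-(1-q)/2\le-2\omega$, and $q_1$ can be taken arbitrarily close to $q$. Hence, for every $\varepsilon>0$,
$$
\frac1N\sum_{n=N}^{2N-1}\mathbb P(\kappa_n\ge\kappa_0)=\mathcal O(N^{-2\omega+\varepsilon}).
$$
Summing over dyadic blocks proves the first assertion. These bounds are summable over powers of two, so the fraction of indices with $\kappa_n\ge\kappa_0$ in each block tends to zero almost surely. This proves the second assertion. ∎

### A.3 Proof of Corollary 4.2

If $\lambda_{\min}(\nabla^2V(\theta))\le-\lambda$ and $A\succeq\beta_-I$, the largest eigenvalue of $-A\nabla^2V(\theta)$ is
$$
\max_{v\ne0}\frac{-v^\top\nabla^2V(\theta)v}{v^\top A^{-1}v}\ge\beta_-\lambda .
$$
Apply Theorem 4.1 with $\kappa_0=\sigma\sqrt{\beta_-\lambda}$ and $c=\kappa_0/2$. ∎

### A.4 Proof of Theorem 4.3

Take $\theta^*=0$. By a countable union, it suffices to fix $c<\kappa_h$ and show that the following event $\Omega_c$ is null: the first two properties hold, and $\|e_n\|\le cs_n$ eventually.

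Fix $c<c_1<\kappa_1<\kappa_h$. Choose $p\in\mathsf E$ with
$$
\int_0^\infty\|p(\tau)\|\,\mathrm d\tau=1,\qquad2\int_0^\infty p(\tau)^\top\Sigma p(\tau)\,\mathrm d\tau>\kappa_1^2 .
$$
Let $P$ be the spectral projection of $B$ for the eigenvalues of positive real part. Choose $\mu>0$ such that $2\mu$ is smaller than all these real parts, and put $\nu=\mu/2$. The exponential bounds of Lemma A.3 hold for some $C_0$, and $\|p(\tau)\|\le Ce^{-(\mu+\nu)\tau}$.

**A reference orbit.** Let $0<\eta\le\nu/(4C_0)$. On a small closed ball $U$ around $0$, the map $\varphi(\theta)=-h(\theta)-B\theta$ is $\eta$-Lipschitz. Extend it to $\mathbb R^d$ by composing with the projection onto $U$. The right side of
$$
y(\tau)=e^{B\tau}Q\theta_n+\int_0^\tau e^{B(\tau-t)}Q\varphi(y(t))\,\mathrm dt-\int_\tau^\infty e^{-B(t-\tau)}P\varphi(y(t))\,\mathrm dt
$$
is a contraction, with constant at most $3C_0\eta/\nu$, for the norm $\sup_\tau e^{-(\mu-\nu/2)\tau}\|y(\tau)\|$. Its fixed point solves $y'=By+\varphi(y)$, satisfies $Qy(0)=Q\theta_n$, and depends continuously on $\theta_n$.

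Put $D(\tau)=\theta_j-y(\tau)$ on $[\tau_j,\tau_{j+1})$. Choose an $\mathcal F_n$-measurable sign $\varsigma_n$ with $\varsigma_n\langle p,D(0)\rangle\le0$. For a constant $T$, define
$$
X^{(n)}=\varsigma_n\sum_{k\ge n:\ \tau_{k+1}\le T}\gamma_{k+1}\langle p(\tau_{k+1}),\xi_{k+1}\rangle .
$$

**A constraint on $\Omega_c$.** Almost surely on $\Omega_c$, for all large $n$, the event $E_n$ holds and $\theta_k\in U$ for all $k\ge n$. Then $D$ satisfies the equation of Lemma A.3 with $\|G\|\le\eta\|D\|$ and
$$
Z(\tau)=-\sum_{k=n}^{j-1}\gamma_{k+1}(e_k+\xi_{k+1})+\mathcal O(\gamma_n).
$$
Since $e^{-\mu\tau}D(\tau)\to0$, letting the horizon tend to infinity gives $\|D(\tau)\|\le Cs_ne^{\mu\tau}$ for all $\tau$. Here $C$ does not depend on $\eta$.

The derivative of $\langle p(\tau),D-Z\rangle$ is $\langle p(\tau),BZ+G\rangle$, and $B^\top p(\tau)=-p'(\tau)$. Integrating over $[0,\infty)$ yields
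$$
\sum_{k\ge n}\gamma_{k+1}\langle p(\tau_{k+1}),e_k+\xi_{k+1}\rangle=\langle p,D(0)\rangle+\mathcal O(\eta s_n+\gamma_n).
$$
The bias terms sum to at most $(c+o(1))s_n$ in absolute value. On $E_n$, the noise terms with $\tau_{k+1}>T$ sum to
$$
\int_T^\infty\langle B^\top p(\tau),\Xi_n(\tau)-\Xi_n(T)\rangle\,\mathrm d\tau=\mathcal O(e^{-\mu T}s_n).
$$
Hence $X^{(n)}\le(c+C\eta+Ce^{-\mu T}+o(1))s_n$. The covariance condition gives
$$
\langle X^{(n)}\rangle\ge\gamma_n\Big(\int_0^Tp(\tau)^\top\Sigma p(\tau)\,\mathrm d\tau-o(1)\Big).
$$
Fix $\eta$ small and $T$ large. Almost surely on $\Omega_c$, the event
$$
F_n=\big\{X^{(n)}\ge c_1s_n\ \text{ or }\ \langle X^{(n)}\rangle<\kappa_1^2\gamma_n/2\big\}
$$
then occurs only finitely often.

**Conclusion.** Let $n_i$ be the first index with $\gamma_1+\dots+\gamma_{n_i}\ge2iT$. Then $\ell_{n_i}=\log i+\mathcal O(1)$, and $F_{n_i}\in\mathcal F_{n_{i+1}}$ for large $i$. By (MD),
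$$
\mathbb P(F_{n_i}\mid\mathcal F_{n_i})\ge i^{-c_1^2/\kappa_1^2-o(1)},
$$
which is not summable. By Lévy's conditional Borel–Cantelli lemma, infinitely many $F_{n_i}$ occur almost surely. Therefore $\mathbb P(\Omega_c)=0$. ∎

### A.5 Proof of Theorem 4.4

We first bound the probability of ever crossing a shrinking barrier.

**Lemma A.4.** *Let $y_{n+1}=y_n+\gamma_{n+1}U_{n+1}$ be an adapted vector process with $\|U_{n+1}\|\le C$. Put $x_n=\|y_n\|/s_n$ and $\zeta_{n+1}=\langle y_n/\|y_n\|,U_{n+1}\rangle$, with $\zeta_{n+1}=0$ if $y_n=0$. Let $0<\underline x<\overline x$, and let $f$ be positive and $C^1$ on $[\underline x,\overline x]$, with $\int_{\underline x}^{\overline x}f>1$.*

*Let $\vartheta\ge n_0$ be a stopping time and $\varepsilon>0$. Suppose that, whenever $n_0\le n<\vartheta$ and $x_n\in[\underline x,\overline x]$,*
$$
\frac1{s_n}\mathbb E[\zeta_{n+1}\mid\mathcal F_n]+\frac{f(x_n)}2\,\mathbb E[\zeta_{n+1}^2\mid\mathcal F_n]\le-\varepsilon. \tag{9}
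$$
*On $\{x_{n_0}\le\underline x\}$, the conditional probability given $\mathcal F_{n_0}$ that $x_n\ge\overline x$ for some finite $n\in[n_0,\vartheta]$ is at most a deterministic $o(1)$ as $n_0\to\infty$.*

*Proof.* Choose $x'\in(\underline x,\overline x)$ with $J=\int_{x'}^{\overline x}f>1$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\underline x]$ and to $1$ on $[x',\infty)$. Extend $f$ to a positive $C^1$ function, and set
$$
\phi(x)=\int_{\overline x}^x\chi f,\qquad\Psi_n=\exp(\ell_n\phi(x_n)).
$$
The map $y\mapsto\phi(\|y\|)$ is $C^2$. If $x_n<\overline x$, Taylor's formula and the identity $\ell_n\gamma_n=s_n^2$ give
$$
\log(\Psi_{n+1}/\Psi_n)=s_n\phi'(x_n)\zeta_{n+1}+\mathcal O(\gamma_n+\ell_n/n).
$$
The remainder is $o(s_n^2)$. If also $n<\vartheta$, then (9) and $0\le\phi'\le f$ imply
$$
\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\le\Psi_n\big(1-\varepsilon s_n^2\phi'(x_n)+o(s_n^2)\big).
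$$
For large $n$, the right side is at most $\Psi_n$ if $x_n\ge x'$. If $x_n<x'$, then $\Psi_n\le e^{-J\ell_n}$. In both cases,
$$
\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\le\Psi_n+s_n^2e^{-J\ell_n}.
$$
We have $\Psi_n\ge1$ when $x_n\ge\overline x$. By optional stopping, the required probability is at most
$$
e^{-J\ell_{n_0}}+\sum_{n\ge n_0}s_n^2e^{-J\ell_n}.
$$
This tends to zero because $a+(1-a)J>1$. ∎

We now prove the theorem. Let $W_-$ be an eigenbasis of the stable subspace of $-A\nabla^2V(\theta^*)$, with negative diagonal eigenvalue matrix $\Lambda_-$. Put
$$
y_n^+=y(\theta_n),\qquad y_n^-=W_-^\top\nabla^2V(\theta^*)(\theta_n-\theta^*),\qquad x_n^\pm=\|y_n^\pm\|/s_n .
$$
The stable coordinate is absent at a local maximum. The pair $(y_n^+,y_n^-)$ is an invertible linear image of $\theta_n-\theta^*$.

We choose barriers $\overline x_\pm$ below. Let $\vartheta$ be the first $n\ge n_0$ at which $x_n^+\ge\overline x_+$, or $x_n^-\ge\overline x_-$, or $\|A_{n-1}-A\|>\eta$. Before $\vartheta$, we have $\|\theta_n-\theta^*\|\le C_*s_n$, where $C_*$ depends on the barriers. The constant $\eta$ is chosen last, with $\eta C_*\le1$.

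**Unstable coordinates.** The increment of $y^+$ corresponds to $U_{n+1}=\Lambda W^\top A^{-1}A_nH_{n+1}$. Recall that $A_n=A_{n-1}+\mathcal O(1/n)$. For $n<\vartheta$,
$$
\mathbb E[U_{n+1}\mid\mathcal F_n]=\Lambda(y_n^++W^\top e_n)+\mathcal O\big(\eta(b_n+C_*s_n)\big)+o(s_n).
$$
Let $z=y_n^+/\|y_n^+\|$ and $\lambda_z=z^\top\Lambda z\ge\lambda_{\min}(\Lambda)$. The definitions of $u$, $W$ and $\bar\kappa$ give
$$
\langle z,\Lambda W^\top u(\theta_n)\rangle=-\|W\Lambda z\|\le-\lambda_z,\qquad(W\Lambda z)^\top\Sigma_*W\Lambda z\le\bar\kappa^2\lambda_z .
$$
For small $\eta$, the total coefficient of $b_n$ in the drift is negative, so we may replace $b_n$ by $cs_n$. Thus
$$
\frac1{s_n}\mathbb E[\zeta_{n+1}\mid\mathcal F_n]\le\lambda_z(x_n^+-c)+C\eta(1+C_*)+o(1),\qquad
\mathbb E[\zeta_{n+1}^2\mid\mathcal F_n]\le\bar\kappa^2\lambda_z+C\eta+o(1).
$$
Fix $\bar\kappa<\kappa_1<c_1<c$ and take $f(x)=2(c_1-x)/\kappa_1^2$. Its integral over $(0,c_1)$ is $c_1^2/\kappa_1^2>1$, so its integral over some $[\underline x_+,\overline x_+]\subset(0,c_1)$ also exceeds one. The left side of (9) is then at most
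$$
-\lambda_z(c-c_1)+C\eta(1+C_*)+o(1). \tag{10}
$$

**Stable coordinates.** If these are present, then $b_n=\mathcal O(s_n)$. The same calculation with $f=1$ bounds the left side of (9) by $-\lambda_{\min}(-\Lambda_-)\,x_n^-+C+o(1)$, where $C$ does not depend on $C_*$. Take $\underline x_-$ large and $\overline x_-=\underline x_-+2$.

This fixes $C_*$. Now choose $\eta$ so small that (10) is below a negative constant for large $n$. For small $\eta_0$, we have $x_{n_0}^\pm\le\underline x_\pm$. By Lemma A.4, with conditional probability $1-o(1)$, neither barrier is reached at any finite $n\le\vartheta$. For SGD, this means $\vartheta=\infty$ and $\theta_n\to\theta^*$.

**The Adagrad matrix.** For large $n_0$ and $n_0\le k<\vartheta$, the matrix $\mathbb E[H_{k+1}H_{k+1}^\top\mid\mathcal F_k]$ is within $\eta_0$ of $\Sigma_*$. By Azuma's inequality and a union bound, with conditional probability $1-o(1)$,
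$$
\Big\|\sum_{k=n_0}^n\big(H_{k+1}H_{k+1}^\top-\mathbb E[H_{k+1}H_{k+1}^\top\mid\mathcal F_k]\big)\Big\|\le\eta_0(n+1)\qquad\text{for all }n\ge n_0 .
$$
Then $\|\operatorname{Diag}(\bar H_n-\Sigma_*)\|\le2\eta_0$ for $n_0-1\le n<\vartheta$. For small $\eta_0$, this gives $\|A_n-A\|\le\eta$ at these indices. The third condition therefore cannot trigger $\vartheta$ either. Hence $\vartheta=\infty$ and $\theta_n\to\theta^*$. ∎

### A.6 Proof of Corollary 4.5

Let $c<\kappa(\theta^*,A)$. For SGD, apply Theorem 4.3. For Adagrad, the martingale law of large numbers gives $A_n\to A$ almost surely on $\{\theta_n\to\theta^*\}$. The Hessian is invertible and has exactly one negative eigenvalue, so $\kappa$ is continuous at $(\theta^*,A)$. Convergence would thus force $\kappa(\theta_n,A_{n-1})\ge\kappa_0$ eventually, for some fixed $\kappa_0>c$. By Theorem 4.1, this has probability zero.

Let $c>\kappa(\theta^*,A)$. At index one, take $W$ to be a unit eigenvector. In the commuting case, take orthonormal eigenvectors common to $\Sigma_*$ and the Hessian. In both cases, $\bar\kappa\le\kappa(\theta^*,A)<c$. For $n\ge n_0$, use
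$$
H_{n+1}=\nabla V(\theta_n)+cs_nu(\theta_n)+\Sigma(\theta_n)^{1/2}\epsilon_{n+1},
$$
where the $\epsilon_n$ are independent vectors of independent uniform signs. For $n<n_0$, let $H_{n+1}$ be the deterministic vector with entries $(-1)^n\sqrt{(\Sigma_*)_{ii}}$.

Then $\operatorname{Diag}\bar H_{n_0-1}=\operatorname{Diag}\Sigma_*$, and we can choose $\theta_0$ so that $\theta_{n_0}=\theta^*$. This estimator is $c$-admissible, with a bound independent of $n_0$. Apply Theorem 4.4 and let $n_0\to\infty$. ∎

## B Proofs for IWAE

### B.1 Proof of Theorem 5.1

Let $\bar Z$ be the mean of the $k=k_n$ independent signs drawn at iteration $n$, and evaluate $\psi$ and $\psi'$ at $\theta_n$. The weights are proportional to $1+Z_i\psi$, so
$$
H_{n+1}=\sin(\theta_n-X)-\frac{\psi'\bar Z}{1+\psi\bar Z}. \tag{11}
$$
The first term has mean $V'(\theta_n)$. The second is independent of $X$, is smaller than $1/4$ in absolute value, and has variance $\mathcal O(1/k)$. Thus $\Gamma_n=\Sigma(\theta_n)+\mathcal O(1/k_n)$, with $\Sigma(\theta)=\operatorname{Var}\sin(\theta-X)$.

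Integration by parts gives $\Sigma(0)=\mathcal I$. Also, $V''(0)=-\mathcal I$ and $A=(\delta+\mathcal I)^{-1/2}$. With $W=1$, we get
$$
\bar\kappa=\kappa(0,A)=\mathcal I(\delta+\mathcal I)^{-1/4},\qquad u(\theta)=\operatorname{sign}\theta,\qquad k_n^*=\frac1{32\,\bar\kappa\,s_n}.
$$
Since $\bar Z$ is symmetric and $\psi\psi'=\operatorname{sign}(\theta_n)\mathbf 1_{|\theta_n|<1}/32$, the bias is
$$
e_n=b_n\operatorname{sign}(\theta_n)\mathbf 1_{|\theta_n|<1},\qquad b_n=\frac1{32}\,\mathbb E\Big[\frac{\bar Z^2}{1-\psi^2\bar Z^2}\,\Big|\,\mathcal F_n\Big].
$$
Using $\psi^2\le1/8$, $\mathbb E\bar Z^2=1/k$ and $\mathbb E\bar Z^4\le3/k^2$, we find
$$
\frac1{32k_n}\le b_n\le\frac{1+1/k_n}{32k_n}.
$$

In case 1, the estimator is $c$-admissible for some $c<\bar\kappa$, and Corollary 4.5 applies.

In case 2, Theorem 4.4 applies at the local maximum $0$, with some $c>\bar\kappa$. It remains to show that its starting event has positive probability for large $n_0$.

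Fix a small $\varepsilon>0$. The observation $X$ has a positive density, and $\sqrt{\mathcal I}+1/4<1$. By (11), with positive probability, every $H_{n+1}$ with $n<n_0$ has the sign of $\theta_n$ (positive if $\theta_n=0$) and an absolute value within $\varepsilon$ of $\sqrt{\mathcal I}$.

On this event, $|\bar H_{n_0-1}-\mathcal I|\le\eta_0$ if $\varepsilon$ is small. Moreover, for constants $c',C>0$ and all $n<n_0$,
$$
|\theta_{n+1}|\le\max\{|\theta_n|-c'\gamma_{n+1},\;C\gamma_{n+1}\}.
$$
These iterates are bounded independently of $n_0$, and $\sum_{n_0/2<n\le n_0}\gamma_n\to\infty$. Hence $|\theta_{n_0}|\le C\gamma_{\lfloor n_0/2\rfloor}\le\eta_0s_{n_0}$ for large $n_0$, as required. ∎

### B.2 Proof of Proposition 5.2

Let
$$
V_k(\theta)=-\mathbb E\log\Big(\frac1k\sum_{i=1}^k\frac{p_\theta(X,Z_i)}{q(Z_i\mid X)}\Big),
$$
so that $\mathbb E[H_{n+1}\mid\mathcal F_n]=\nabla V_{k_n}(\theta_n)$.

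The first three derivatives of the logarithm are fixed polynomials in weighted averages of products of derivatives of $\log p_\theta(X,Z_i)$. They are therefore bounded independently of $k$. The same argument, with posterior averages, applies to $V$.

Let $\bar w$ be the average of the ratios $p_\theta(Z_i\mid X)/q(Z_i\mid X)$. It has mean one and is at least $w_-$, so
$$
0\le V_k-V=-\mathbb E\log\bar w\le\frac{\mathbb E(\bar w-1)^2}{2w_-^2}\le\frac Ck .
$$
Hence the functions $V_k$ satisfy H1 with common constants. Taking second differences of $V_k-V$ with increment $k^{-1/3}$ also gives $\sup_\theta\|\nabla^2V_k-\nabla^2V\|\le Ck^{-1/3}$.

Now follow Appendix A.2 with $c=0$, defining $g_n$, $B$ and $\kappa_n$ from $V_{k_n}$. Two changes are needed.

1. In Step 1, use $V_{k_n}(\tilde\theta_n)$ as the Lyapunov function. An increase in the sample size from the value $k$ costs at most $C/k$. Each value is left at most once, so the total cost up to time $4N$ is $\mathcal O(\log N)$. Thus (4) still holds.
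2. In Step 2, require in addition that the sample size be constant on $[n,n+2N']$ for $n$ to be good. This deterministic condition discards $\mathcal O(N'N^{1/4})$ indices, a fraction $N^{-1/4+o(1)}$ of the block. For every remaining index, Steps 3 and 4 involve a single function satisfying H1 and apply unchanged.

As in Appendix A.3, we obtain
$$
\mathbb P\big(\lambda_{\min}(\nabla^2V_{k_R}(\theta_R))\le-\lambda/2\big)=\mathcal O(n^{-1/4+\varepsilon}).
$$
Since $k_n\to\infty$, the Hessians of $V_{k_n}$ and $V$ differ by at most $\lambda/2$ for all but finitely many $n$. The conclusion follows. ∎
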